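# The Minimax Limits of Graph-Relational Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-relational domain adaptation transfers labels from a few source domains to many unlabeled ones, using a graph whose edges join similar domains. Existing theory describes which encodings are aligned at equilibrium, but not which targets can be predicted. We address this question for general compact families of distributions. For every graph, source set and target, we bound the minimax risk from above and below by the largest probability with which a *spread* random set of domains separates the target from the sources. On bounded-degree graphs this determines, up to constant factors, the sample size that each target needs when every domain may contain one outlier. We also show that the sample size per domain needed to adapt to all targets of such a graph is of order $\log(1/p_*)$, with or without outliers, where $p_*$ is the rate of random node deletion that the graph survives. Thus connectivity under random failure decides how far labels can travel. A fixed rate of corrupted domains makes adaptation along a long chain impossible, whereas on a square grid one source and a bounded sample per domain suffice at any distance.

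## 1 Introduction

A predictor trained in some domains is often deployed in others, where the data follow different distributions and no labels are available. Domain adaptation (DA) uses unlabeled data to close this gap (Ben-David et al., 2010; Ganin et al., 2016). When there are many domains, one often knows which are similar, as with neighboring states on a map. Xu et al. (2022) encoded this knowledge as a *domain graph* and proposed graph-relational domain adaptation (GRDA), in which an encoder plays against a discriminator that reconstructs the graph.

The purpose of the graph is to carry labels to targets far from every source, and Xu et al. report errors by the number of hops to the nearest source. Their theory, however, concerns the equilibrium of the game, which cannot by itself certify a prediction. Suppose the two classes in a target are mirror images under $x\mapsto -x$. Composing the encoder with this reflection in that domain changes no term of the population objective, yet it turns accuracy $a$ into $1-a$. The basic question therefore remains: **on which domain graphs, and for which targets, can any method adapt?**

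A natural approach is to adapt edge by edge along a path. One failed step then mislabels everything beyond it, so the error grows with distance. Other paths might correct the failure, but the learner does not know where it occurred, and every cut of the graph is a place where the labels could have been exchanged unnoticed. In this paper we determine when redundancy outweighs this ambiguity. Our contributions are as follows:

- We give upper and lower bounds on the minimax risk for every graph and target, in terms of one linear program over separators (Theorem 4.1). On bounded-degree graphs they determine each target's robust sample complexity up to constants (Corollary 4.1).
- We prove that adapting to all domains of a bounded-degree graph is equivalent to site percolation on it (Theorem 4.2). The lower bound holds for uncorrupted data from Gaussian mixtures like those in the synthetic experiments of Xu et al.
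- We evaluate the answer on cliques, stars, chains and grids. For the Gaussian model on bounded-degree planar graphs with one source, we attain the optimal sample size in polynomial time.

## 2 Related Work

**Domain Adaptation with Structured Domains.** Uniform alignment can be harmful (Zhao et al., 2019). Adversarial DA has been extended to continuous indices (Wang et al., 2020), graphs (Xu et al., 2022) and taxonomies (Liu et al., 2023), with analyses of the resulting equilibria. Gradual DA gives target error bounds along a chain of domains (Kumar et al., 2020; Wang et al., 2022). For a fixed shift per step, these bounds grow with the length of the chain. In contrast, we treat arbitrary graphs and prove lower bounds against all methods.

**Inference on Graphs.** Signs on the nodes of a graph can be approximately recovered from noisy edge comparisons on grids and certain other families (Globerson et al., 2014; Abbe et al., 2018). Information-percolation bounds show that percolation is necessary for such recovery (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020). Our clean-data lower bound is in this spirit, but it needs a different construction: observations sit on nodes, and hidden parameters must vary slowly along every edge. Easo et al. (2025) proved that uniform percolation forces an exponential bound on the number of minimal cutsets. Lemma 4.3 is their argument, adapted to vertex separators.

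**Spread Measures.** Spread measures and fractional covers come from the theory of thresholds (Talagrand, 2010; Frankston et al., 2021). Li (2026) settled the fractional form of Talagrand's discrete convexity problem. We borrow from that work the idea of averaging a signed product kernel against a spread measure; related two-point kernels appear in Friedgut (2008). We extend the idea to two different sampling distributions, using kernels that alter one observation per domain. Unlike the usual second-moment argument in combinatorial testing (Addario-Berry et al., 2010), this needs no bound on the exponential moment of the overlap of two alternatives.

## 3 Method

We first describe the statistical problem and then the estimator behind our upper bounds.

### 3.1 Problem Setting and Notation

The domains $V=[N]$ are the nodes of a known connected graph $G$, and $S\subseteq V$ is a nonempty set of sources. We write $\operatorname{dist}$ for graph distance and $A^{+\ell}$ for the set of nodes within distance $\ell$ of $A$.

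Let $(\Theta,d)$ be a compact metric space. Each $\theta\in\Theta$ specifies a law $P_\theta$ of $(x,y)$, with input marginal $P^x_\theta$. The map $\theta\mapsto P_\theta$ is injective and continuous in total variation (TV). Fix a drift $\delta>0$. An *environment* is a vector $\boldsymbol\theta\in\Theta^V$ with $d(\theta_u,\theta_v)\le\delta$ on every edge. Independently, each domain $u$ supplies $n\ge1$ i.i.d. observations, from $P_{\theta_u}$ if $u\in S$ and from $P^x_{\theta_u}$ otherwise.

We allow two kinds of corruption. Each domain is *marked* independently with probability $\varepsilon\le1/2$. An adversary who sees the environment, the marks and the data may rewrite the marked domains entirely, and up to $b$ observations in each other domain. The learner does not see the marks. Clean data correspond to $\varepsilon=b=0$.

For a fixed accuracy $\gamma>0$, the minimax risk at a target $t$ is
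$$R_t(n,\varepsilon,b)=\inf_{\hat\theta_t}\ \sup_{\boldsymbol\theta,\ \text{adversary}}\ \Pr\big[d(\hat\theta_t,\theta_t)>\gamma\big].$$
Estimators may be randomized. For a loss in $[0,1]$, the Bayes predictor of $\hat\theta_t$ has excess risk at most $2\,\mathrm{TV}(P_{\hat\theta_t},P_{\theta_t})$, so accurate estimation gives accurate prediction.

Call two distinct parameters *twins* if they have the same input marginal. Unlabeled data cannot distinguish twins.

**Assumption 3.1 (Local Identifiability).** For some integer $k\ge1$, any two twins are more than $2k\delta+2\gamma$ apart.

**Assumption 3.2 (Label Drift).** For some integers $m,r\ge2$ there are parameters $\vartheta_j$, $j\in\mathbb Z_{rm}$, pairwise more than $2\gamma$ apart, such that $d(\vartheta_j,\vartheta_{j+1})\le\delta$ and $\vartheta_{j+m}$ is a twin of $\vartheta_j$ for all $j$.

The first assumption makes adaptation across one edge possible. Some such condition is necessary: if two twins lie within $\delta$ of one parameter, adaptation fails on a single edge. The second says that accumulated drift can change the labels while restoring the inputs.

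Some lower bounds use one more condition. The model has *overlap* if $P_{\vartheta_j}\ge\beta P_*$ for all $j$, for some law $P_*$ and some $\beta\in(0,1/2]$. It has *bounded ratios* if $P_{\vartheta_j}\ge\beta P_{\vartheta_i}$ for all $i,j$.

**Example 3.1 (Rotating Gaussians).** Let $y$ be a uniform sign and $x\sim\mathcal N(y\theta,I_2)$. Here $\theta$ is a unit vector and $d$ is the angle. This is a fixed-norm version of the DG-15 model of Xu et al. (2022). Twins are antipodal. For $\delta=\pi/m$, $m\ge3$ and $\gamma<\pi/(4m)$, both assumptions hold with $r=2$ and $k=\lceil m/2\rceil-1$. The model has overlap. If $x$ is conditioned to lie in a fixed disk about the origin, it also has bounded ratios.

Positive constants $c,C$ may change from line to line. They depend only on the model, including $\delta$ and $\gamma$, and on the maximum degree $\Delta$ when a degree bound is assumed. The symbol $\asymp$ hides such constants.

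### 3.2 Separator-Guided Adaptation (SGA)

**Overview.** SGA has three components: (1) local tests, which list the domains whose data contradict a candidate environment; (2) a separator discriminator, which scores how much that list could contribute to cutting the target off; and (3) a predictor based on the candidate with the lowest score.

**Local Tests.** By compactness and Assumption 3.1, there is $\kappa\in(0,1]$ such that
$$\begin{aligned}\mathrm{TV}(P_\theta,P_{\theta'})&\ge\kappa&&\text{if } d(\theta,\theta')\ge\gamma,\\ \mathrm{TV}(P^x_\theta,P^x_{\theta'})&\ge\kappa&&\text{if }\gamma\le d(\theta,\theta')\le\gamma+2k\delta.\end{aligned}\tag{1}$$
Following Yatracos (1985), take a finite $\kappa/8$-net of $\Theta$ in TV. For each pair of net points, fix a *test event* attaining their TV distance. Use joint laws at sources and marginals elsewhere.

A parameter *fits* domain $u$ if it predicts the empirical frequency of every test event there with error less than $\kappa/4$. Let $B(\boldsymbol\theta)$ be the set of domains $u$ that $\theta_u$ does not fit.

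**Separator Discriminator.** An *$\ell$-path* is a sequence of domains from a source to $t$ whose consecutive members are at distance at most $\ell$. A set $D\subseteq V$ is an *$\ell$-separator* if it meets every $\ell$-path, endpoints included. A *separator* is a $1$-separator.

A nonnegative measure $\nu$ on subsets of $V$ is *$q$-spread* if
$$\nu\{D:D\supseteq T\}\le q^{|T|}\qquad\text{for all }T\subseteq V.$$
Taking $T=\emptyset$ shows that its mass is at most one. Our central quantity is
$$\Lambda_t^\ell(q)=\text{the largest mass of a $q$-spread measure on $\ell$-separators}.$$
By linear programming duality,
$$\Lambda^\ell_t(q)=\min\Big\{\sum_{T\subseteq V}\lambda_Tq^{|T|}:\ \lambda\ge0,\ \ \sum_{T\subseteq D}\lambda_T\ge1\text{ for every $\ell$-separator }D\Big\}.\tag{2}$$

Put $\bar\varepsilon=\varepsilon+C_0e^{-c_0n}$, where $c_0=\kappa^2/128$ and $C_0$ is twice the number of test events. Let $\lambda$ solve (2) with $\ell=k$ and $q=2\sqrt{\bar\varepsilon}$. The discriminator's score is
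$$\Psi(B)=\sum_T\lambda_T\,\mathbf 1\big[\,|T\cap B|\ge|T|/2\,\big].$$

**Predictor.** SGA chooses an environment $\hat{\boldsymbol\theta}$ minimizing $\Psi(B(\hat{\boldsymbol\theta}))$ and predicts with $\hat\theta_t$. Since fitting is an open condition, it suffices to search a countable dense set of environments, which makes the choice measurable.

## 4 Theory

We first bound the risk on arbitrary graphs, then derive sample complexities for bounded degree, and finally discuss example graphs. Assumptions 3.1 and 3.2 are in force except in Proposition 4.1. **All proofs are in Appendix A.**

### 4.1 Analysis for General Domain Graphs

The upper bound rests on the fact that two candidates which disagree at the target must, between them, reject a whole separator.

**Lemma 4.1 (Conflicts Form Separators).** If two environments satisfy $d(\theta_t,\theta'_t)>\gamma$, then for any data, $B(\boldsymbol\theta)\cup B(\boldsymbol\theta')$ is a $k$-separator.

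For the lower bound we use couplings that may have negative entries. A *signed coupling* of laws $P,Q$ with full support on a finite set is a real matrix $M$ with marginals $P$ and $Q$. Write $M(f,g)=\sum_{\omega,\omega'}M(\omega,\omega')f(\omega)g(\omega')$. The *norm* of $M$ is the norm of this bilinear form on mean-zero functions in $L^2(P)\times L^2(Q)$.

**Lemma 4.2 (Spread Alternatives Are Undetectable).** Let $\nu$ be $q$-spread with mass $\Lambda>0$. Let $P=\bigotimes_uP_u$ and, for $D$ in the support of $\nu$, let $Q^D=\bigotimes_uQ^D_u$. Suppose $P_u$ and $Q^D_u$ have a signed coupling $M^D_u$ of norm at most $\rho$ if $u\notin D$ and at most $K$ if $u\in D$, where
$$\rho^2+qK^2\le1.$$
Let $a$ and $a_D$ be $[0,1]$-valued functions with $a(\omega)+a_D(\omega')\le1$ whenever $\prod_uM^D_u(\omega_u,\omega'_u)\ne0$. Then
$$\min\Big\{\mathbb E_Pa,\ \min_D\mathbb E_{Q^D}a_D\Big\}\le\frac1{1+\sqrt\Lambda}.$$

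Here $a$ and $a_D$ will be a learner's success probabilities in two worlds. The bound involves neither the number of domains nor the sizes of the sets $D$.

**Theorem 4.1 (Minimax Risk on General Domain Graphs).** For every $G$, $S$ and $t$:

1. If $b\le c_0n$, then SGA achieves
$$R_t(n,\varepsilon,b)\le2\,\Lambda^k_t\big(2\sqrt{\bar\varepsilon}\big).$$
2. For all $n$ and $b$,
$$R_t(n,\varepsilon,b)\ge\tfrac12\sqrt{\Lambda^{m-1}_t(\varepsilon^2)}.$$
3. If the model has bounded ratios and $b\ge1$, then for all $\varepsilon$,
$$R_t(n,\varepsilon,b)\ge\tfrac12\sqrt{\Lambda^{m-1}_t(e^{-Cn})}.$$

The upper bound is an optimized union bound over separators. The lower bounds show that no method can substantially improve on it once it must tolerate a single outlier per domain. The two sides differ by polynomial changes in the probabilities and by the hop length, $k$ against $m-1$. In Example 3.1 these lengths differ by a factor of at most three.

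The next proposition explains the role of Assumption 3.2. A *$\delta$-chain* is a finite sequence in $\Theta$ with steps of length at most $\delta$.

**Proposition 4.1 (When the Graph Matters).**

1. If no $\delta$-chain joins two twins, then $R_t\le2\varepsilon+Ce^{-cn}$ for $b\le cn$, on every connected graph.
2. Suppose some $\delta$-chain joins two twins and Assumption 3.1 holds. Suppose also that the twins of each parameter are the other points of its orbit under a finite group of isometries, such as label permutations. Then Assumption 3.2 holds for all sufficiently small $\gamma$.

### 4.2 Analysis for Bounded-Degree Domain Graphs

Now let $G$ have maximum degree $\Delta$. The hop length then affects only constants, so we write $\Lambda_t=\Lambda_t^1$.

Let $\Pi_t(q)$ be the probability that a set containing each domain independently with probability $q$ is a separator. This is the disconnection probability in site percolation. Define
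$$q_t=\max\{q:\Lambda_t(q)\le\tfrac12\},\qquad p_t=\max\{q:\Pi_t(q)\le\tfrac12\},\qquad p_*=\min_tp_t.$$
Independent sampling is $q$-spread and $\{t\}$ is a separator, so $q_t\le p_t\le1/2$. The numbers $p_t$ can be estimated by simulation before any data are collected.

**Corollary 4.1 (Individual Targets).** We have $R_t\le2\sqrt{\bar\varepsilon}/q_t$ whenever $b\le c_0n$, and $R_t\ge1/3$ whenever $\varepsilon\ge q_t^{\,c}$. If the model has bounded ratios and $\eta\le1/5$, then the least $n$ with $R_t(n,0,1)\le\eta$ satisfies
$$n\asymp\log\frac1{q_t}+\log\frac1\eta.$$

For the worst target, spread sets turn out to be no more dangerous than independent ones.

**Lemma 4.3 (Counting Separators; after Easo et al., 2025).** Every target has at most $(2^{14\Delta}/p_*)^j$ inclusion-minimal separators of size $j$. Consequently $\min_tq_t\asymp p_*$.

**Theorem 4.2 (Adaptation Is Equivalent to Percolation).** Suppose the model has overlap. For every $t$, every $\varepsilon$ and every $b\le c_0n$,
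$$\tfrac12\,\Pi_t(e^{-Cn})\ \le\ R_t(n,0,0)\ \le\ R_t(n,\varepsilon,b)\ \le\ \frac{C\sqrt{\bar\varepsilon}}{p_*}.$$
Hence, for $\eta\le1/5$, the least $n$ with $\max_tR_t(n,0,0)\le\eta$ satisfies
$$n\asymp\log\frac1{p_*}+\log\frac1\eta.$$
The same order suffices with $c_0n$ outliers per domain and a marking rate $\varepsilon\le c\eta^2p_*^2$.

In particular, a family of bounded-degree graphs permits adaptation to all domains from bounded samples **if and only if** $p_*$ is bounded away from zero on the family.

For a single target and clean data, our bounds leave a small additive gap.

**Corollary 4.2 (Individual Targets, Clean Data).** If the model has overlap and $N\ge3$, the least $n$ with $R_t(n,0,0)\le1/5$ lies between $c\log(1/p_t)$ and $C(\log(1/p_t)+\log\log N)$.

SGA is not computationally efficient. In the Gaussian model a simpler estimator has the optimal sample size of Theorem 4.2. Form $G^+$ by adding a root $o$ adjacent to all sources, and proceed as follows.

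1. At each domain choose a net point $\tilde\theta_u$ that fits, or any net point if none does.
2. Set $Y_{uv}=\operatorname{sign}\langle\tilde\theta_u,\tilde\theta_v\rangle\in\{\pm1\}$ on the edges of $G$, and $Y_{ou}=1$ on the root edges.
3. Choose signs $\hat s$ with $\hat s_o=1$ that maximize $\sum_{uv}Y_{uv}\hat s_u\hat s_v$. Output $\hat s_u\tilde\theta_u$ at each domain.

Step 3 is the edge-agreement maximization used by Globerson et al. (2014).

**Proposition 4.2 (Efficient Adaptation on Planar Graphs).** In Example 3.1 with $b\le c_0n$, this estimator has risk at most $C\bar\varepsilon^{\,1/(2\Delta+2)}/p_*$ at every target. It runs in polynomial time if $G^+$ is planar, for instance if $G$ is planar and has one source.

### 4.3 Implication for Example Graphs

We begin with the graphs whose equilibria were studied by Xu et al. (2022). Throughout this subsection the model has overlap and $\eta\le1/5$.

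**Cliques and Star Graphs.** Here every target is within two hops of a source.

**Corollary 4.3 (Cliques and Stars).** On a clique or star of any size, $R_t\le12\sqrt{\bar\varepsilon}$ for $b\le c_0n$.

**Chain Graphs.** Here every domain between the source and the target is a separator on its own.

**Corollary 4.4 (Chains).** On a chain with one source and $\operatorname{dist}(t,S)=L\ge1$, risk $\eta$ at $t$ from clean data requires, and is attained with, $n\asymp\log L+\log(1/\eta)$. If $\varepsilon>0$ and $L\ge\varepsilon^{-C}$, then $R_t\ge1/2$ for every $n$.

**Grid Graphs.** A grid is an idealized map, and its width interpolates between a chain and a square.

**Corollary 4.5 (Grids).** On the $w\times L$ grid with $2\le w\le L$ and one source, the sample size for risk $\eta$ at all targets is
$$n\asymp\frac{\log L}{w}+\log\frac1\eta.$$

Logarithmic width therefore removes all dependence on distance. On such a grid, a target arbitrarily far from the only labeled domain can be predicted even when a small constant fraction of the domains is corrupted. On a chain, the same corruption defeats every method.

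## 5 Conclusion

We have characterized when a domain graph supports adaptation. The risk at each target is controlled from both sides by the spread of its separators. On bounded-degree graphs, adaptation to all domains is possible exactly when the graph percolates.

The results isolate the dependence on the graph, and we have not optimized the dependence on the model or the degree. We leave open whether the two hop lengths in Theorem 4.1 can be made equal, whether the $\log\log N$ term in Corollary 4.2 is necessary, and whether the optimal sample size is attainable in polynomial time on all graphs.

## A Proof

### A.1 Lemma 4.1 (Conflicts Form Separators)

Suppose $\theta$ and $\theta'$ both fit a domain. Their probabilities for each test event then differ by less than $\kappa/2$. On the test event of their nearest net points, the difference is at least their TV distance minus $\kappa/2$. So their observation laws at that domain are at TV distance less than $\kappa$.

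Now suppose a $k$-path avoids $B(\boldsymbol\theta)\cup B(\boldsymbol\theta')$. At its first domain, a source, (1) gives $d(\theta_u,\theta'_u)<\gamma$. If this inequality holds at $u$ and the next domain is $v$, then $d(\theta_v,\theta'_v)<\gamma+2k\delta$, and (1) improves this to $d(\theta_v,\theta'_v)<\gamma$. By induction the inequality holds at $t$, a contradiction. ∎

### A.2 Lemma 4.2 (Spread Alternatives Are Undetectable)

Fix $s\in(0,1)$ and put $f=\mathbf 1[a>s]$ and $g^D=\mathbf 1[a_D>1-s]$. Let $x=\mathbb E_Pf$, $y_D=\mathbb E_{Q^D}g^D$ and $y=\Lambda^{-1}\int y_D\,d\nu$. With $M^D=\bigotimes_uM^D_u$, the hypothesis gives $M^D(f,g^D)=0$.

Take the orthogonal Hoeffding decompositions $f=\sum_Uf_U$ under $P$ and $g^D=\sum_Ug^D_U$ under $Q^D$. The term indexed by $U\subseteq V$ depends only on the coordinates in $U$ and has mean zero in each of them.

Because $M_u^D$ has the correct marginals, it pairs a constant with a mean-zero function to give zero. Hence $M^D(f_U,g^D_{U'})=0$ for $U\ne U'$. Operator norms multiply under tensor products, so
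$$xy_D=-\sum_{U\ne\emptyset}M^D(f_U,g_U^D)\le\sum_{U\ne\emptyset}\rho^{|U\setminus D|}K^{|U\cap D|}\|f_U\|\,\|g^D_U\|\le\sqrt{W_D\,y_D(1-y_D)},$$
where $W_D=\sum_{U\neq\emptyset}\rho^{2|U\setminus D|}K^{2|U\cap D|}\|f_U\|^2$.

Expanding the product and using that $\nu$ is spread,
$$\int\rho^{2|U\setminus D|}K^{2|U\cap D|}d\nu\le\int\prod_{u\in U}\big(\rho^2+K^2\mathbf 1[u\in D]\big)d\nu\le(\rho^2+qK^2)^{|U|}\le1.$$
Thus $\int W_D\,d\nu\le x(1-x)$. By Cauchy–Schwarz and concavity,
$$\Lambda xy\le\sqrt{x(1-x)}\,\sqrt{\Lambda y(1-y)},\qquad\text{so}\qquad\Lambda xy\le(1-x)(1-y).$$

Let $z=(x+y)/2$. Since $xy\le z^2$ and $\Lambda\le1$,
$$0\le1-2z+(1-\Lambda)xy\le(1-z)^2-\Lambda z^2.$$
Hence $z\le1/(1+\sqrt\Lambda)$. Integrating over $s$ turns $x$ into $\mathbb E_Pa$ and $y$ into an average of the numbers $\mathbb E_{Q^D}a_D$, which completes the proof. ∎

### A.3 Theorem 4.1 (Minimax Risk on General Domain Graphs)

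**Part 1.** Say that a domain *fails* if it is marked, or if some test event has a frequency in its original sample that deviates from its probability by at least $\kappa/16$. Failures are independent, and by Hoeffding's inequality each has probability at most $\bar\varepsilon$. Let $F$ be the set of failed domains.

Outliers change frequencies by at most $c_0\le\kappa/16$. So outside $F$, the true parameter fits, and so does its nearest net point. In particular $B(\boldsymbol\theta)\subseteq F$.

If SGA errs, then $D=B(\boldsymbol\theta)\cup B(\hat{\boldsymbol\theta})$ is a $k$-separator by Lemma 4.1. Every $T\subseteq D$ has at least half its elements in one of these two sets. Therefore
$$1\le\sum_{T\subseteq D}\lambda_T\le\Psi(B(\boldsymbol\theta))+\Psi(B(\hat{\boldsymbol\theta}))\le2\Psi(B(\boldsymbol\theta))\le2\Psi(F).$$
A union bound gives $\Pr[\,|T\cap F|\ge|T|/2\,]\le(2\sqrt{\bar\varepsilon})^{|T|}$. Thus $\mathbb E\Psi(F)\le\Lambda_t^k(2\sqrt{\bar\varepsilon})$, and Markov's inequality proves Part 1.

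**Alternatives for Parts 2 and 3.** The *null* environment is constantly $\vartheta_0$. Given an $(m-1)$-separator $D$, let $W$ be the set of domains reachable from $S\setminus D$ by hops of length at most $m-1$ that land outside $D$. Define the environment
$$\theta^D_u=\vartheta_{\min\{m,\ \operatorname{dist}(u,W)\}},$$
with $\operatorname{dist}(u,\emptyset)=\infty$.

Since $t\notin W$, we have $d(\theta_t^D,\vartheta_0)>2\gamma$. A domain outside $D$ either lies in $W$, or is a non-source with parameter $\vartheta_m$. In both cases its observation law is the same as under the null.

Fix an estimator with worst-case risk $R$. Say that it *accepts* if its output is within $\gamma$ of $\vartheta_0$. Rejection is an error under the null, and acceptance is an error under every $\boldsymbol\theta^D$. In each part below, $\nu$ attains $\Lambda=\Lambda_t^{m-1}(q)$, and we construct $a,a_D$ with means at least $1-R$. Lemma 4.2 then gives
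$$R\ge\frac{\sqrt\Lambda}{1+\sqrt\Lambda}\ge\frac{\sqrt\Lambda}{2}.$$

**Part 2.** Assume $\varepsilon>0$. Let $\omega_u\in\{0,1\}$ be the mark, so $P_u=Q_u^D=\mathrm{Bernoulli}(\varepsilon)$. For $u\notin D$ use the product coupling, which has norm $\rho=0$. For $u\in D$ use
$$M(0,0)=0,\qquad M(0,1)=M(1,0)=1-\varepsilon,\qquad M(1,1)=2\varepsilon-1.$$
Its norm is $|M(1,1)-\varepsilon^2|/(\varepsilon(1-\varepsilon))=(1-\varepsilon)/\varepsilon$. So $q=\varepsilon^2$ is admissible.

For any $\tau\in\{\vartheta_0,\dots,\vartheta_m\}^V$, let $\phi(\tau)$ be the acceptance probability on clean data drawn with parameters $\tau$. Put
$$\begin{aligned}a(\omega)&=\min\{\phi(\tau):\tau_u=\vartheta_0\text{ whenever }\omega_u=0\},\\ a_D(\omega')&=\min\{1-\phi(\tau'):\tau'_u=\theta_u^D\text{ whenever }\omega'_u=0\}.\end{aligned}$$
The adversary can realize these minima by redrawing the marked domains, so both means are at least $1-R$.

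On the support of the coupling, each $u\in D$ is marked in $\omega$ or in $\omega'$. For $u\in D$, set $\tau_u=\tau'_u=\theta_u^D$ if $\omega_u=1$, and $\tau_u=\tau'_u=\vartheta_0$ otherwise. For $u\notin D$, set $\tau_u=\vartheta_0$ and $\tau'_u=\theta_u^D$. These choices are feasible and generate the same data law. Hence $a(\omega)+a_D(\omega')\le1$, proving Part 2.

**Part 3.** We first reduce to a finite space. At a given domain, let $O_1,\dots,O_J$ be the distinct observation laws under $\vartheta_0,\dots,\vartheta_m$, and let $\bar O$ be their average. By bounded ratios, $O'_i=(O_i-\beta\bar O)/(1-\beta)$ is a probability law, and
$$O_i=(1-\beta)O'_i+\frac\beta J\sum_{j=1}^JO'_j.$$
So an observation can be generated by drawing a *type* $j$ and then sampling from $O'_j$. Every type has probability at least $\alpha=\beta/(m+1)$.

Let $\omega_u$ be the vector of the $n$ types at $u$. Its law is $P_u=p^{\otimes n}$ under the null and $Q^D_u=p'^{\otimes n}$ under $\boldsymbol\theta^D$, where $p'=p$ if $u\notin D$.

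For $u\notin D$, couple by resampling one uniformly chosen position. This operator multiplies a Hoeffding component on $j$ positions by $1-j/n$. Its norm is therefore $\rho=1-1/n$.

For $u\in D$, let $H_j=p'^{\otimes j}\otimes p^{\otimes(n-j)}$. Let $\Gamma_j$ couple $H_{j-1}$ with $H_j$ by redrawing position $j$, and let $I_j$ be the identity coupling of $H_j$ with itself. Define
$$M=\sum_{j=1}^n\Gamma_j-\sum_{j=1}^{n-1}I_j.$$
The marginals telescope to $H_0=P_u$ and $H_n=Q_u^D$. The absolute values of the entries sum to at most $2n$. Under either marginal, $\|f\|_\infty\le\alpha^{-n/2}\|f\|_2$. So the norm is at most $K=2n\alpha^{-n}$. Since $1-\rho^2\ge1/n$, any $q\le\alpha^{2n}/(4n^3)$ is admissible, and we take $q=e^{-Cn}$.

Both couplings are supported on pairs that differ in at most one position. Let $\phi(\omega)$ be the acceptance probability given all the types. Let $a(\omega)$ be the minimum of $\phi$ over arrays that differ from $\omega$ in at most one position per domain, and let $a_D=1-\phi$. Then $a(\omega)+a_D(\omega')\le1$ on the support.

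Under the null, the adversary can sample the types from their conditional law given the data, move to a minimizing array, and redraw the changed observations. This uses one outlier per domain, so $\mathbb E_Pa\ge1-R$. With no corruption at all, $\mathbb E_{Q^D}a_D\ge1-R$. This proves Part 3. ∎

### A.4 Proposition 4.1 (When the Graph Matters)

**Part 1.** The classes of parameters joined by $\delta$-chains are open. Hence there are finitely many, and each is compact. An environment lies in a single class, and $\theta\mapsto P^x_\theta$ is injective on each class.

Rebuild the local tests with $\kappa$ a lower bound for the joint TV distance when $d\ge\min\{\gamma,\delta\}$, and for the marginal TV distance when $d\ge\gamma$ within a class. Fix one source. Unless it or $t$ fails, any parameter fitting the source identifies the class, and any parameter of that class fitting $t$ is within $\gamma$ of $\theta_t$.

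**Part 2.** Take a shortest $\delta$-chain between twins, say $\vartheta_0,\dots,\vartheta_m=g\vartheta_0$ with $g$ in the group. Assumption 3.1 gives $m\ge2$. Extend the chain by $\vartheta_{j+m}=g\vartheta_j$.

A group element that fixes a point moves every point within distance $\delta$ of it by at most $2\delta$. By Assumption 3.1 it fixes those points too. So all $\vartheta_j$ have the same stabilizer. Let $r\ge2$ be the least positive integer with $g^r$ in that stabilizer. By minimality of the chain, $\vartheta_0,\dots,\vartheta_{m-1}$ lie in different orbits. Hence $\vartheta_0,\dots,\vartheta_{rm-1}$ are distinct and form the required cycle. ∎

### A.5 Corollary 4.1 (Individual Targets)

The feasible set in (2) does not depend on $q$. So $\Lambda_t$ is a minimum of finitely many polynomials, hence continuous, and $\Lambda_t(q_t)=1/2$.

Take an optimal $\lambda$ at $q_t$, so that $\lambda_\emptyset\le1/2$. Deleting $\lambda_\emptyset$ and dividing the other weights by $1-\lambda_\emptyset$ preserves feasibility and does not increase the cost. Hence $\Lambda_t(sq_t)\le s/2$ for $s\le1$. Since $\Lambda^k_t\le\Lambda_t$, Theorem 4.1 gives $R_t\le2\sqrt{\bar\varepsilon}/q_t$.

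For the converse, let $\ell=m-1$ and let the constant $M$ bound the sizes of balls of radius $2\ell$. We claim that
$$\Lambda^\ell_t(q)\ge\Lambda_t(q^M/M)\qquad\text{for }q\le1.\tag{3}$$
If $D$ is a separator, then $D^{+\ell}$ is an $\ell$-separator, because an $\ell$-path avoiding $D^{+\ell}$ would extend to a walk avoiding $D$.

Any $T$ has a subset $T'$ of size at least $|T|/M$ with pairwise distances greater than $2\ell$. If $T\subseteq D^{+\ell}$, then $D$ contains a distinct point within distance $\ell$ of each member of $T'$. Under a $(q^M/M)$-spread measure, this has mass at most $M^{|T'|}(q^M/M)^{|T'|}\le q^{|T|}$. This proves (3).

By (3) and Theorem 4.1, $R_t\ge1/(2\sqrt2)>1/3$ if $\varepsilon^{2M}/M\ge q_t$. Since $\varepsilon\le1/2$, it suffices that $\varepsilon^{3M}\ge q_t$.

With bounded ratios, the same argument gives $R_t(n,0,1)>1/3$ if $e^{-Cn}\ge q_t$. Finally, $\Lambda_t^\ell(q)\ge q$ for $q\le1$, so $R_t(n,0,1)\ge\frac12e^{-Cn}$. These two bounds and the upper bound give the sample complexity. ∎

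### A.6 Lemma 4.3 (Counting Separators)

Close each domain independently with probability $p_*\le1/2$, and call the others open. Every domain has an open path to $S$ with probability at least $1/2$. We attach disjoint events to the minimal separators $D$, each with probability at least $(2^{-14\Delta}p_*)^{|D|}$. For $D=\{t\}$, the event is that $t$ is closed.

Otherwise $t\notin D$. Let $A$ be the component of $t$ in $G-D$. It contains no source. By minimality, each $v\in D$ lies on a path from $S$ to $t$ that meets $D$ only at $v$. The part after $v$ lies in $A$, and the part before $v$ avoids $A\cup D$.

Let $J$ be the set of nodes of $A$ adjacent to $D$, so $|J|\le\Delta|D|$. Write $\leftrightarrow$ for connection by an open path inside $A$. Then $\Pr[v\leftrightarrow J]\ge1/2$ for all $v\in A$. We use Harris's inequality: increasing events are positively correlated under a product measure.

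Start with $X_0=\emptyset$ and $x_1=t$, and write $X_i=\{x_1,\dots,x_i\}$. Suppose some $v\in A$ has $\Pr[v\leftrightarrow X_i]<1/4$. Since $A$ is connected, we can choose such a node $x_{i+1}$ adjacent to a node for which this probability is at least $1/4$. Harris's inequality gives $\Pr[x_{i+1}\leftrightarrow X_i]\ge1/8$. Continue until no such $v$ remains, ending with $X_s$.

Each event $\{x_i\leftrightarrow J,\ x_i\not\leftrightarrow X_{i-1}\}$ has probability at least $1/4$. Those that occur correspond to distinct open clusters meeting $J$. Taking expectations gives $s\le4|J|$.

Now require that $t$ is open, that $x_{i+1}\leftrightarrow X_i$ for all $i<s$, and that $v\leftrightarrow X_s$ for all $v\in J$. By Harris's inequality this has probability at least $8^{-s}4^{-|J|}\ge2^{-14\Delta|D|}$. Require also that all of $D$ is closed, which is an independent event of probability $p_*^{|D|}$.

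On the resulting event, the outer boundary $\partial$ of the open cluster of $t$ satisfies $D\subseteq\partial\subseteq A\cup D$. So $D$ consists exactly of those $v\in\partial$ reachable from $S$ by a path that meets $\partial$ only at $v$. The configuration thus determines $D$, and the events are disjoint. The count follows.

Putting unit weight on each minimal separator in (2) gives $\Lambda_t(q)\le\sum_{j\ge1}(2^{14\Delta}q/p_*)^j$. Hence $q_t\ge2^{-14\Delta}p_*/3$ for every $t$, while $\min_tq_t\le p_*$. ∎

### A.7 Theorem 4.2 (Adaptation Is Equivalent to Percolation)

The upper bound follows from Corollary 4.1 and Lemma 4.3. For the lower bound, we construct a random environment in which labels may turn at many sparse places. We then show that the places where the data reveal nothing dominate a site percolation.

Put $h=rm$, and let the constant $M$ bound the sizes of balls of radius $2h+1$.

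**Step 1: The prior.** Let $Z$ contain each domain independently with probability $z/(1+z)$, where $z=1/(2M^2)$. The *clusters* of a set are its components when points at distance at most $2h+1$ are joined. For the clusters $Y$ of $Z$, the sets $Y^{+h}$ are connected in $G$, disjoint, and pairwise non-adjacent.

Draw independent uniform elements of $\mathbb Z_r$: one $\xi_Y$ for each cluster $Y$, and one $\zeta_H$ for each component $H$ of $G-Z$. Set $\theta_u=\vartheta_{j(u)}$, where
$$j(u)=\begin{cases}m\xi_Y,&u\in Y,\\ m\xi_Y+\min\{\operatorname{dist}(u,Z),\ m[\zeta_H-\xi_Y]\},&u\in H\cap Y^{+h},\\ m\zeta_H,&u\in H\setminus Z^{+h}.\end{cases}$$
Here $[\cdot]$ denotes the representative in $\{0,\dots,r-1\}$.

The middle formula agrees with the first at distance $0$, and with the third modulo $rm$ at distance $h$. So $j$ changes by at most one along each edge, and $\boldsymbol\theta$ is an environment. Adding one to all the variables on which $j(u)$ depends adds $m$ to $j(u)$.

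**Step 2: Hidden clusters.** By overlap, each observation can be drawn from $P_*$, or from its marginal, with probability $\beta$, and from a residual law otherwise. These choices are independent of the environment. Call a domain *blank* if all $n$ of its observations come from the common law.

For a cluster $Y$, all of $Y^{+h}$ is blank with probability at least $\sigma^{|Y|}$, where $\sigma=\beta^{nM}$. Using an extra coin, declare $Y$ *hidden* on a sub-event of probability exactly $\sigma^{|Y|}$. Given $Z$, clusters are hidden independently. Let $Z'$ be the union of the hidden clusters.

**Step 3: If $Z'$ is a separator, the learner errs half the time.** Condition on $Z$, the mixture choices and the extra coins. Let $A$ be the component of $t$ in $G-Z'$, with $A=\emptyset$ if $t\in Z'$. Then $A$ contains no source. Each component $H$, and each set $Y^{+h}$ with $Y$ not hidden, is connected and avoids $Z'$. It therefore lies inside $A$ or is disjoint from $A$.

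Add one to $\zeta_H$ for every $H\subseteq A$, and to $\xi_Y$ for every $Y$ that is hidden or contained in $A$. This map preserves the law of $(\xi,\zeta)$. It also preserves the conditional law of the data, for three reasons:

- Data in blank domains do not depend on the parameters.
- A non-blank domain outside $A$ keeps its parameter.
- A non-blank domain in $A$ is unlabeled, and its parameter moves to a twin.

The map always moves $\theta_t$ to a twin, more than $2\gamma$ away. So the estimator's success probabilities before and after the map sum to at most one. Averaging gives
$$R_t(n,0,0)\ge\tfrac12\Pr[Z'\text{ is a separator}].\tag{4}$$

**Step 4: $Z'$ dominates an independently sampled set.** For $W\subseteq V$ define
$$\Xi(W)=\sum_{X\subseteq W}\ \prod_{Y\text{ a cluster of }X}z^{|Y|}\big(1-\sigma^{|Y|}\big).$$
Summing over the clusters that are not hidden gives
$$\Pr[Z'=D]=(1+z)^{-N}(z\sigma)^{|D|}\,\Xi\big(V\setminus D^{+(2h+1)}\big).$$

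The function $\Xi$ is increasing. At most $M^{2j}$ possible clusters of size $j$ contain a given node $v$, as one sees by walking around a spanning tree. Splitting the sum according to the cluster containing $v$,
$$\Xi(W)\le\Xi(W\setminus\{v\})\Big(1+\sum_{j\ge1}M^{2j}z^j\Big)=2\,\Xi(W\setminus\{v\}).$$
Adding a node $v\notin D$ to $D$ removes at most $M$ nodes from the argument of $\Xi$. Therefore
$$\frac{\Pr[Z'=D\cup\{v\}]}{\Pr[Z'=D]}\ge z\sigma2^{-M}.$$

So $v\in Z'$ with probability at least $z\sigma2^{-M-1}\ge e^{-Cn}$, whatever the membership of the other nodes. Revealing nodes one at a time couples $Z'$ to contain a set sampled independently at rate $e^{-Cn}$. Supersets of separators are separators, so (4) gives $R_t(n,0,0)\ge\frac12\Pi_t(e^{-Cn})$.

**Step 5: Sample size.** If $e^{-Cn}\ge p_*$, some target has risk at least $1/4>\eta$. Also $\Pi_t(q)\ge q$, so every target has risk at least $\frac12e^{-Cn}$. Together with the upper bound, this proves the remaining claims. ∎

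*Remark.* In Example 3.1, the map in Step 3 exchanges the target's two labels, so any classifier's errors before and after the map sum to one. The lower bound thus also holds for the expected misclassification rate of arbitrary classifiers.

### A.8 Corollary 4.2 (Individual Targets, Clean Data)

The lower bound follows from Theorem 4.2.

Frankston et al. (2021) proved that the threshold of a nontrivial increasing family on $N\ge2$ points is at most a universal constant times $\log N$ times its fractional expectation threshold. For the family of separators, these thresholds are $p_t$ and, by (2), $q_t$. Hence $p_t\le Cq_t\log N$. Now apply $R_t\le2\sqrt{\bar\varepsilon}/q_t$. ∎

### A.9 Proposition 4.2 (Efficient Adaptation on Planar Graphs)

At a source that has not failed, $\tilde\theta_u$ is within $\gamma$ of $\theta_u$. At any other domain that has not failed, both $\tilde\theta_u$ and $-\tilde\theta_u$ fit. One of them is within $\pi/2\le2k\delta$ of $\theta_u$, and hence within $\gamma$ by (1) and A.1.

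Let $s_u$ be the sign for which $s_u\tilde\theta_u$ is accurate. Choose it arbitrarily at failed domains, and put $s_o=1$. Since $\delta+2\gamma<\pi/2$, we have $Y_{uv}=s_us_v$ on every edge without a failed endpoint.

Suppose $\hat s_t\ne s_t$. Let $A$ be the component of $t$ in $\{u:\hat s_u\ne s_u\}$, and let $O$ be the component of $o$ in $G^+-A$. The edges leaving $O$ form a *bond*, that is, a minimal edge cut, between $o$ and $t$. On each of them $\hat s_u\hat s_v=-s_us_v$.

Flipping $\hat s$ outside $O$ cannot improve the objective. So $\hat s$ agrees with $Y$ on at least half of the bond, and those edges have a failed endpoint. A bond of size $j$ has at most $2j$ endpoints, of which at least $j/(2\Delta+2)$ must then fail. This has probability at most $4^j\bar\varepsilon^{\,j/(2\Delta+2)}$.

To count bonds, subdivide every edge of $G^+$, delete $o$, and make the midpoints of the root edges the sources. Each bond becomes a minimal separator in this graph $G'$.

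Assign each midpoint to one of its endpoints in $V$. This partitions $G'$ into blocks of size at most $\Delta+2$, and a path in $G$ whose blocks are fully open gives an open path in $G'$. Hence $p_*(G')\ge p_*/(\Delta+2)$. By Lemma 4.3 there are at most $(C/p_*)^j$ bonds of size $j$. Summing over $j$, and adding the probability that $t$ fails, gives the risk bound.

The optimization over signs is a zero-field Ising ground-state problem, which is solvable in polynomial time on planar graphs (Barahona, 1982). ∎

### A.10 Corollaries 4.3–4.5 (Example Graphs)

**Cliques and Stars.** In (2), put unit weight on each node of a shortest path from $S$ to $t$. This gives $\Lambda^k_t(q)\le3q$, and Theorem 4.1 applies. ∎

**Chains.** The minimal separators are the $L+1$ single nodes from the source to $t$. Hence $\Lambda_t(q)=\min\{1,(L+1)q\}$ and $\Pi_t(q)=1-(1-q)^{L+1}$, so $q_t\asymp p_t\asymp1/L$. Corollary 4.1 and Theorem 4.2 give the sample size.

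If $L\ge\varepsilon^{-C}$, then (3) gives $\Lambda^{m-1}_t(\varepsilon^2)=1$, and Theorem 4.1 gives $R_t\ge1/2$. ∎

**Grids.** By Theorem 4.2, it suffices to show that $\log(1/p_*)\asymp1+(\log L)/w$.

For a target at the end farther from the source, at least $L/2$ disjoint columns are separators. So $\Pi_t(q)\ge1-(1-q^w)^{L/2}$, and $p_*\le\min\{1/2,(2/L)^{1/w}\}$.

Conversely, close domains independently with probability $q$. If the source and $t$ are open but disconnected, some bond between them has a closed endpoint on every edge. For a given bond of size $j$, this has probability at most $4^jq^{j/4}$.

A bond is a cycle in the planar dual, and it visits the outer face at most once. It is therefore specified by a first directed edge and at most three choices at each later step. So there are at most $4wL\,3^j$ bonds of size $j$.

If $j<w$, some row and some column are uncut, and all uncut rows and columns lie on the same side of the bond. The other side is connected and meets at most $j$ rows and $j$ columns. It thus fits in a $j\times j$ box containing the source or $t$, and there are at most $Cj^23^j$ such bonds. Altogether,
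$$\Pi_t(q)\le2q+C\sum_{j\ge1}j^2(12q^{1/4})^j+4wL\sum_{j\ge w}(12q^{1/4})^j.$$
This is at most $1/2$ for $q=cL^{-4/w}$, so $p_*\ge cL^{-4/w}$. ∎
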